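# When Density Cancels Curvature: Unbiased Local Intrinsic Dimension Estimation on Curved Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The estimators LIDL and FLIPD read local intrinsic dimension (LID) from a dataset diffused by a Wiener process. At positive diffusion time they are biased both by non-uniform density and by curvature. We ask when the two errors cancel near the data, and give a necessary and sufficient condition in every dimension and codimension. The manifold must be a Dupin submanifold, and the density, suitably normalized, must solve the conformal Laplace equation on every curvature sphere. On a closed manifold this forces the principal curvatures to come in pairs, determines the density, and gives a finite formula for the diffused density at all times. Closed examples exist in every even dimension and in no odd one. We list all of them up to dimension five.

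## 1 Introduction

LID estimation asks for the dimension $d$ of the manifold on which a data point in $\mathbb R^D$ lies. LIDL (Tempczyk et al. 2022) and FLIPD (Kamkari et al. 2024) add Gaussian noise of variance $t$ to the data and use the resulting density $\rho_t$. With an exact density model, the estimate at time $t$ is $D+\beta_t$, where
$$\beta_t=2t\,\partial_t\log\rho_t .$$

Tempczyk, Garncarek, Filipiak, and Kurpisz (2024) analyzed $\beta_t$ through the diffusion equation. For a sufficiently regular density $\psi$ on a flat manifold, and a point at distance $r$ from it, their formula gives
$$\beta_t=d-D+\frac{r^2}{t}+t\,\frac{\Delta\psi}{\psi}+O(t^2).\tag{1}$$
They observed that the error caused by the density disappears when $\Delta\psi=0$. They also computed the effect of a second, parallel manifold, and left curvature for future work.

Curvature adds another error of order $t$. The two errors are usually treated as quantities to be bounded, but they have signs. In this paper we ask: **on which curved manifolds can a density cancel the curvature?**

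Cancellation does occur. On an arc of the unit circle with density proportional to $\cos(\theta/2)$, the error vanishes to all orders in $t$. The same holds on the closed hypersurface
$$\{(x,v)\in\mathbb R^2\times\mathbb R^3:\ |x|^2+(|v|-2)^2=1\}\tag{2}$$
with density proportional to $1/|v|$. On both manifolds the uniform distribution is biased.

**Contribution.**

1. We characterize the unbiased pairs of a manifold and a density. The condition reduces to $\Delta\psi=0$ in the flat case (Theorem 4.1).
2. On closed manifolds we show that an unbiased density is unique, and that it can exist only if the manifold is simply connected and has homology only in even degrees (Theorem 4.2).
3. We prove that such a distribution diffuses exactly like a finite signed combination of flat ones, at all times (Theorem 4.3).
4. We list the closed examples with $d\le5$ (Theorem 4.4) and construct non-uniform ones in every even dimension $d\ge4$.

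## 2 Related work

Leung, Hosseinzadeh, and Loaiza-Ganem (2025) justify the limit $t\to0$ of FLIPD on curved manifolds. Seo, Jeong, and Kim (2026) study the estimate at finite noise and its minimax rate. Brosse and Dalalyan (2026) expand the diffused density near its support, including curvature and boundary terms. The first-order term on the manifold is familiar from kernel smoothing (Coifman and Lafon 2006). These works concern the size of the error, whereas we determine when it vanishes.

Three lines of work in geometry are closer to ours.

1. **Undistorted waves.** Friedlander (1947) studied solutions $a(z)F(t-r(z))$ of the wave equation in $\mathbb R^3$ with $F$ arbitrary, and found that their fronts are Dupin cyclides. In view of Proposition 3.2, the case $d=2$, $D=3$ of our local characterization is essentially his. We know of no earlier version in general dimension and codimension.
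2. **Exact stationary phase.** Duistermaat and Heckman (1982) proved that stationary phase is exact for Hamiltonians of torus actions. Kirwan (1987) showed that exactness forces even Morse indices. Theorem 4.3 is a formula of this kind, obtained without a group action or a symplectic form. Its only hypothesis is that the first correction at the *minimum* of the distance function vanishes, for all centers near the manifold.
3. **Exact ball volumes.** Kowalski and Preiss (1987) studied measures and submanifolds whose balls have the volume of Euclidean $d$-balls. Theorem 4.3 gives weighted manifolds with the corresponding property for small balls.

For standard facts on Dupin submanifolds and Lie sphere geometry we refer to Cecil and Ryan (2015).

## 3 Bias near a curved manifold

Let $p_S$ be a probability measure on $\mathbb R^D$, and let $\rho_t$ be its convolution with $\mathcal N(0,tI)$. We assume that in some open set $p_S=\psi\,\mathrm{vol}_M$. Here $M$ is a smooth, relatively closed, embedded submanifold of dimension $1\le d<D$, and $\psi>0$ is smooth. We call $M$ *closed* if it is compact, connected, without boundary, and carries all of $p_S$. Put
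$$c=D-d,\qquad \phi_t(r)=(2\pi t)^{-c/2}e^{-r^2/2t}.$$

Let $\mathrm{II}$ be the second fundamental form and $H=\operatorname{tr}\mathrm{II}$. The shape operator of a normal vector $\nu$ is given by $\langle A_\nu X,Y\rangle=\langle \mathrm{II}(X,Y),\nu\rangle$.

Fix a thin tubular neighborhood $\Omega$ of $M$ with star-shaped fibers. Every $z\in\Omega$ is $x+\nu$, where $x$ is the unique nearest point of the support, $\nu$ is normal at $x$, and $I-A_\nu$ is positive definite. With $r=|\nu|$, define the *bias* and the *amplitude*
$$\varepsilon_t(z)=\beta_t(z)-\Big(d-D+\frac{r^2}{t}\Big),\qquad a(z)=\frac{\psi(x)}{\sqrt{\det(I-A_\nu)}}.$$
The bias is the deviation from the flat uniform case. On $M$ it is the error of the dimension estimate.

**Definition 3.1.** The pair $(M,\psi)$ is *unbiased* if $\varepsilon_t(z)=o(t)$ as $t\to0$ for every $z$ in some neighborhood of $M$.

The following result is proved in Appendix A.

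**Proposition 3.2.** *On $\Omega$ we have*
$$\varepsilon_t(x+\nu)=t\int_0^1\frac{\Delta a}{a}(x+s\nu)\,ds+O(t^2).\tag{3}$$
*In particular,*
$$\varepsilon_t(x)=t\Big(\frac{\Delta_M\psi}{\psi}+\frac{|\mathrm{II}|^2}{2}-\frac{|H|^2}{4}\Big)+O(t^2).\tag{4}$$
*The following conditions are equivalent.*

1. *The pair $(M,\psi)$ is unbiased.*
2. *The amplitude is harmonic in $\Omega$.*
3. *For every $N$, $\varepsilon_t=O(t^N)$ locally uniformly in $\Omega$.*
4. *For every $N$, every $x\in M$ and every normal vector $\xi$ at $x$, $\varepsilon_t(x+\sqrt t\,\xi)=O(t^N)$.*

Condition 4 explains why the definition includes points off the manifold. The diffused dataset lies at distance of order $\sqrt t$ from $M$, and we ask for the flat formula to hold there.

## 4 From curvature spheres to unbiased estimates

### 4.1 Local characterization

Call a unit normal $(x,\omega)$ *regular* if the number of distinct eigenvalues of $A_\omega$ is constant near it in the unit normal bundle. Regular normals form an open dense set. Near such a normal, the distinct eigenvalues $\kappa_1,\dots,\kappa_g$ are smooth, and their eigenspaces $E_i$ have constant dimensions $m_i$.

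We differentiate along $E_i$ while keeping $\omega$ parallel in the normal connection. We call $M$ *Dupin* if, at regular normals, each $\kappa_i$ has zero derivative along $E_i$. This is automatic when $m_i\ge2$.

On a Dupin submanifold, following $E_i$ traces out an open piece $L_i\subset M$ of a round $m_i$-sphere. We call it a *curvature sphere* and denote its radius by $R_i\in(0,\infty]$, where $R_i=\infty$ means an affine subspace. On $L_i$ define
$$u_i=\psi\prod_{j\ne i}|\kappa_j-\kappa_i|^{-m_j/2},\qquad Y_i=\Delta_{L_i}-\frac{m_i(m_i-2)}{4R_i^2}.$$
Thus $Y_i$ is the conformal Laplacian of $L_i$. The next result is proved in Appendix B.

**Theorem 4.1.** *The pair $(M,\psi)$ is unbiased if and only if $M$ is Dupin and $Y_iu_i=0$ on every curvature sphere. Moreover, for any density on a Dupin submanifold and any regular normal $(x,\omega)$,*
$$\varepsilon_t(x+r\omega)=t\sum_{i=1}^g\frac{1}{1-r\kappa_i}\,\frac{Y_iu_i}{u_i}+O(t^2).\tag{5}$$

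### 4.2 Closed manifolds

The conformal Laplace equation has a positive solution on a whole sphere only in dimension two. This makes the closed case rigid. The next two theorems are proved in Appendix C.

**Theorem 4.2.** *Let $M$ be closed. Then $(M,\psi)$ is unbiased if and only if, at every regular normal,*

1. *every principal curvature has multiplicity exactly two, and*
2. *for each $i$, the function $\psi/\prod_{j\ne i}|\kappa_j-\kappa_i|$ is constant along $L_i$.*

*In this case $\psi$ is the only unbiased probability density on $M$. The dimension $d$ is even and $M$ is simply connected. Its integral homology is free, vanishes in odd degrees, and is nonzero in each of the degrees $0,2,\dots,d$.*

For example, there is no unbiased distribution on any embedded torus, or on any embedded sphere of dimension other than two.

A point $z$ is *non-focal* if $y\mapsto|y-z|^2$ is a Morse function on $M$. Almost every point is non-focal. Let $C(z)$ be the finite set of critical points of this function, and let $k(x)$ be the index at $x\in C(z)$. Put
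$$r_x=|z-x|,\qquad a_x=\frac{(-1)^{k(x)/2}\,\psi(x)}{\sqrt{|\det(I-A_{z-x})|}}.$$

**Theorem 4.3.** *Let $M$ be closed and $(M,\psi)$ unbiased. For every non-focal $z\in\mathbb R^D$, all indices $k(x)$ are even, and*
$$\rho_t(z)=\sum_{x\in C(z)}a_x\,\phi_t(r_x)\qquad\text{for every }t>0.\tag{6}$$
*Moreover, there is $R_0>0$ such that*
$$p_S(B(x,R))=\psi(x)\,|B^d|\,R^d\qquad(x\in M,\ R<R_0),\tag{7}$$
*where $|B^d|$ is the volume of the unit $d$-ball.*

Differentiating (6) gives
$$\beta_t(z)=d-D+\frac{\sum_x a_x\,r_x^2\,e^{-r_x^2/2t}}{t\sum_xa_x\,e^{-r_x^2/2t}}.$$
This is the formula of Tempczyk et al. (2024) for parallel uniform planes, with one plane for each critical point and with signed weights. By (7), estimators based on counting neighbors also see an exact power law.

In low dimensions the list of examples is short. Let $\mathrm{II}^\circ$ be the trace-free part of $\mathrm{II}$. Appendix D proves the following.

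**Theorem 4.4.** *The closed unbiased pairs with $d\le5$ are exactly:*

1. *round $2$-spheres with the uniform density;*
2. *Möbius images of products of two round $2$-spheres, with $\psi\propto|\mathrm{II}^\circ|$;*
3. *Möbius images of the Veronese embedding $\mathbb{CP}^2\subset S^7$, with $\psi\propto|\mathrm{II}^\circ|$.*

Möbius images include stereographic projections and inclusions into larger Euclidean spaces.

### 4.3 Examples

**Flat manifolds.** Here $g=1$, $\kappa_1=0$ and $u_1=\psi$, so (5) is (1).

**Curves and spherical caps.** A connected Dupin curve is part of a line or a circle. On a circular arc, the unbiased densities are the positive functions $\alpha\cos(\theta/2)+\alpha'\sin(\theta/2)$. On an open subset of the unit sphere $S^d$, the condition is $\Delta\psi=\frac14d(d-2)\psi$.

**A piece of a torus.** Take a torus of revolution with meridian angle $\theta$, longitude $\varphi$, and distance $y=2+\cos\theta$ from the axis. Then $|\kappa_1-\kappa_2|=2/y$. Hence $\psi\propto y^{-1/2}\cos(\theta/2)\cos(\varphi/2)$ is unbiased on $|\theta|,|\varphi|<\pi$.

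**Closed hypersurfaces of every even dimension.** Let $(M,\psi)$ be a closed unbiased pair in $\mathbb R^{D-1}\times(0,\infty)$, and put
$$M'=\{(x,v)\in\mathbb R^{D-1}\times\mathbb R^3:(x,|v|)\in M\},\qquad\psi'\propto\psi(x,|v|)/|v|.$$
Suppose a normal displacement changes $|v|$ from $y$ to $y'$. The two new tangent directions multiply $\det(I-A_\nu)$ by $(y'/y)^2$. The new amplitude is therefore proportional to $a(x,|v|)/|v|$. It is harmonic, because
$$\Big(\partial_y^2+\frac2y\partial_y\Big)\frac ay=\frac{\partial_y^2a}{y}.$$
Starting from $S^2$ gives (2). Translating and repeating gives an unbiased hypersurface diffeomorphic to $(S^2)^k$ in $\mathbb R^{2k+1}$.

For $k\ge2$ the density is necessarily non-uniform. Indeed, a closed hypersurface has a strictly convex regular point. At such a point the curvature term in (4) is $\sum\kappa_i^2-(\sum\kappa_i)^2<0$.

**Adjoint orbits.** Take an adjoint orbit of a compact connected Lie group with the uniform density. On the orbit, $|y-z|^2$ is affine in $y$, and for generic $z$ it is a Hamiltonian of a torus action with isolated fixed points. By the Duistermaat–Heckman theorem, $\rho_t(z)$ equals the sum of its leading stationary phase terms. The first-order term in (3) thus vanishes on a dense set, so the pair is unbiased. This covers $S^2$, products of two $2$-spheres, and the Veronese $\mathbb{CP}^2$.

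**Möbius images.** A Möbius map with stretch factor $\Lambda$ preserves eigenspaces and parallel unit normals, and divides each $\kappa_j-\kappa_i$ by $\Lambda$. By Theorem 4.2, the image of a closed unbiased manifold is unbiased, with density proportional to $\Lambda^{1-d/2}\psi$.

## 5 Conclusions

Density can cancel curvature to all orders, but only on Dupin submanifolds, and there the cancellation takes place separately on each curvature sphere. For closed manifolds, one vanishing coefficient near the data restricts the topology and determines the diffused density at all times.

We leave two questions open. For even $d\ge6$, Theorem 4.2 is a criterion rather than a list, and we do not know whether its first condition alone guarantees an unbiased density. We also do not know whether vanishing of the bias to all orders *only at points of $M$* implies Definition 3.1.

The latter implication holds for closed manifolds with $d\le2$. The curvature term in (4) is then $|H|^2/4$ or $|\mathrm{II}^\circ|^2/2$, and integrating (4) against $\psi$ forces it to vanish.

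## References

- Brosse, N.; and Dalalyan, A. S. 2026. Boundary-layer asymptotics for Gaussian-smoothed singular measures. arXiv:2607.04514.
- Cartan, É. 1939. Sur des familles remarquables d'hypersurfaces isoparamétriques dans les espaces sphériques. *Math. Z.* 45.
- Cecil, T. E.; and Ryan, P. J. 1978. Focal sets, taut embeddings and the cyclides of Dupin. *Math. Ann.* 236.
- Cecil, T. E.; and Ryan, P. J. 2015. *Geometry of Hypersurfaces*. Springer.
- Coifman, R. R.; and Lafon, S. 2006. Diffusion maps. *Appl. Comput. Harmon. Anal.* 21.
- Duistermaat, J. J.; and Heckman, G. J. 1982. On the variation in the cohomology of the symplectic form of the reduced phase space. *Invent. Math.* 69.
- Friedlander, F. G. 1947. Simple progressive solutions of the wave equation. *Proc. Cambridge Philos. Soc.* 43.
- Kamkari, H.; Ross, B. L.; Hosseinzadeh, R.; Cresswell, J. C.; and Loaiza-Ganem, G. 2024. A geometric view of data complexity: efficient local intrinsic dimension estimation with diffusion models. arXiv:2406.03537.
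- Kirwan, F. 1987. Morse functions for which the stationary phase approximation is exact. *Topology* 26.
- Kowalski, O.; and Preiss, D. 1987. Besicovitch-type properties of measures and submanifolds. *J. Reine Angew. Math.* 379.
- Leung, K. K.; Hosseinzadeh, R.; and Loaiza-Ganem, G. 2025. On convolutions, intrinsic dimension, and diffusion models. arXiv:2506.20705.
- Miyaoka, R. 1984. Compact Dupin hypersurfaces with three principal curvatures. *Math. Z.* 187.
- Seo, J.; Jeong, W.; and Kim, J. 2026. Minimax rate for diffusion-guided local intrinsic dimension estimation based on Fokker–Planck equation. arXiv:2609.04822.
- Tempczyk, P.; Garncarek, Ł.; Filipiak, D.; and Kurpisz, A. 2024. A Wiener process perspective on local intrinsic dimension estimation methods. arXiv:2406.17125.
- Tempczyk, P.; Michaluk, R.; Garncarek, Ł.; Spurek, P.; Tabor, J.; and Goliński, A. 2022. LIDL: local intrinsic dimension estimation using approximate likelihood. *ICML*.

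## A Expansion of the diffused density

The normal connection splits the tangent space of the normal bundle $NM$ at $(x,\nu)$ as $T_xM\oplus N_xM$. This gives a metric on $NM$ with volume $dx\,d\nu$, gradient $\nabla$ and divergence $\operatorname{div}$.

The map $e(x,\nu)=x+\nu$ has differential $G=(I-A_\nu)\oplus I$ and Jacobian $J=\det(I-A_\nu)$. Where $J\neq0$, the Euclidean Laplacian pulls back to
$$\Delta f=J^{-1}\operatorname{div}(JG^{-2}\nabla f).\tag{8}$$
Put $w=\sqrt J$, so that $a=\psi/w$. Since $J\nabla a=w\nabla\psi-\psi\nabla w$,
$$\frac{\Delta a}{a}=\frac{\operatorname{div}(G^{-2}\nabla\psi)}{\psi}-\frac{\operatorname{div}(G^{-2}\nabla w)}{w}.\tag{9}$$
For each $x$, this is a rational function of $\nu$.

For $\sigma=r^2/2$, equation (8) and the definition of $a$ give
$$\Delta\sigma=c+r\partial_r\log J,\qquad 2r\partial_ra=-a\,r\partial_r\log J.\tag{10}$$
Consequently, for every smooth $F$,
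$$\Big(\partial_t-\frac12\Delta\Big)(\phi_taF)=\phi_t\Big(a\,\partial_tF+\frac at\,r\partial_rF-\frac12\Delta(aF)\Big).\tag{11}$$

*Proof of Proposition 3.2.* By the Morse lemma with parameters, locally in $z$ we can write $\rho_t(z)/\phi_t(r)$ as $\mathbb E\,f(z,\sqrt t\,\xi)$ plus a remainder. Here $\xi\sim\mathcal N(0,I_d)$, the function $f$ is smooth and compactly supported in its second variable, and $f(z,0)=a(z)$. The remainder and all its derivatives are exponentially small. Hence $\rho_t=\phi_taF$, where $F$ is smooth up to $t=0$, and
$$\varepsilon_t=2t\,\partial_t\log F.$$

Let $\sum_k b_kt^k$ be the Taylor series of $F$, with $b_0=1$. The heat equation and (11) give
$$(k+r\partial_r)\,b_k=\frac{\Delta(ab_{k-1})}{2a}\qquad(k\ge1).\tag{12}$$
Integrating the case $k=1$ along a normal segment gives (3). Formula (4) follows from (9) and
$$w=1-\tfrac12\operatorname{tr}A_\nu+\tfrac18(\operatorname{tr}A_\nu)^2-\tfrac14\operatorname{tr}A_\nu^2+O(r^3).$$

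If $\Delta a=0$, then (12) gives $b_k=0$ for all $k\ge1$ by induction, because $k+r\partial_r$ is injective on smooth functions. So condition 2 implies condition 3, which implies conditions 1 and 4.

Condition 1 makes $b_1$ vanish near $\nu=0$. Condition 4 makes it vanish to infinite order there, because the substitution $\nu=\sqrt t\,\xi$ sends distinct Taylor monomials $t^k\nu^\alpha$ to distinct monomials in $(\sqrt t,\xi)$. In either case, (12) shows that the rational function (9) vanishes to infinite order at $\nu=0$. It therefore vanishes identically. ∎

## B Laplacian of the amplitude

### B.1 Hypersurfaces

Let $M$ be a hypersurface with unit normal $\omega$ and shape operator $A$. We work near a regular point, and in this subsection $\nabla$ and $\operatorname{div}$ refer to $M$. At $x+n\omega$ put $\lambda_i=1-n\kappa_i$, so that $w=\prod_i\lambda_i^{m_i/2}$. Equation (9) becomes
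$$\frac{\Delta a}{a}=\frac{\mathcal D\psi}{\psi}-\frac{\mathcal Dw+\partial_n^2w}{w},\qquad\mathcal D=\operatorname{div}\big((I-nA)^{-2}\nabla\,\cdot\,\big).\tag{13}$$

By the Codazzi equation, $h(X,Y,Z)=\langle(\nabla_XA)Y,Z\rangle$ is symmetric. For sections $Y$ of $E_j$ and $Z$ of $E_k$,
$$h(X,Y,Z)=(X\kappa_j)\langle Y,Z\rangle+(\kappa_j-\kappa_k)\langle\nabla_XY,Z\rangle.\tag{14}$$

**Lemma B.1.** *The function $\kappa_i$ is constant along $E_i$ in each of the following cases:*

1. *$m_i\ge2$;*
2. *the rational function (13) has no pole at $n=1/\kappa_i$ wherever $\kappa_i\ne0$.*

*Proof.* For orthonormal $X,Y\in E_i$ we have $X\kappa_i=h(X,Y,Y)=h(Y,X,Y)=0$. This settles the first case.

Now let $E_i$ be spanned by a unit field $X$. At $n=1/\kappa_i$, the term $-\mathcal Dw/w$ contains $\frac54n^2(X\kappa_i)^2\lambda_i^{-4}$. All other contributions to (13) have poles of order at most three. Hence $X(\kappa_i^2)=0$ throughout the neighborhood, which proves the claim. ∎

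**Lemma B.2.** *On a Dupin hypersurface,*
$$\frac{\Delta a}{a}=\sum_i\frac1{\lambda_i^2}\,\frac{Y_iu_i}{u_i}.\tag{15}$$

*Proof.* We first describe the leaves. Write $\nabla_i$ and $\operatorname{div}_i$ for the gradient and divergence on $L_i$. For $i\neq j$ put
$$\eta_j^i=\nabla_i\log|\kappa_j-\kappa_i|,\qquad\eta_j=\sum_{i\ne j}\eta_j^i,\qquad K_j=\eta_j+\kappa_j\omega.$$
By (14), for sections $Y,Y'$ of $E_j$, the component of $\nabla_YY'$ orthogonal to $E_j$ is $\langle Y,Y'\rangle\eta_j$. Thus $K_j$ is the curvature vector of the sphere $L_j$, and $|K_j|=1/R_j$.

Put $w_i=\prod_{j\ne i}|\kappa_j-\kappa_i|^{m_j/2}$. For sections $X$ of $E_i$ it follows that
$$\operatorname{div}X=\operatorname{div}_iX-\sum_{j\ne i}m_j\langle\eta_j,X\rangle=w_i^2\operatorname{div}_i(w_i^{-2}X).$$
Hence, for $f=w_iu$,
$$\frac{\operatorname{div}\nabla_if}{f}=\frac{\Delta_{L_i}u}{u}-w_i\,\Delta_{L_i}(1/w_i).$$
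Since $\lambda_i$ is constant along $L_i$, we have $\mathcal D=\sum_i\lambda_i^{-2}\operatorname{div}\nabla_i$. With $v_i=w/w_i$, equation (13) therefore reads
$$\frac{\Delta a}{a}=\sum_i\frac{\Delta_{L_i}u_i}{\lambda_i^2u_i}-\Sigma,\qquad\Sigma=\frac{\partial_n^2w}{w}+\sum_i\frac{\Delta_{L_i}v_i}{\lambda_i^2v_i}.$$

Next we compute $\Sigma$. For $j\neq i$ we have $\nabla_i\log\lambda_j=(1-\lambda_i/\lambda_j)\eta_j^i$, so
$$\nabla_i\log v_i=-\sum_{j\ne i}\frac{m_j\lambda_i}{2\lambda_j}\,\eta_j^i.\tag{16}$$
With $s_{ij}=\operatorname{div}_i\eta_j^i-|\eta_j^i|^2$, this gives
$$\frac{\Delta_{L_i}v_i}{\lambda_i^2v_i}=\frac14\Big|\sum_{j\ne i}\frac{m_j\eta_j^i}{\lambda_j}\Big|^2-\sum_{j\ne i}\frac{m_j|\eta_j^i|^2}{2\lambda_j^2}-\sum_{j\ne i}\frac{m_js_{ij}}{2\lambda_i\lambda_j}.$$
Also,
$$\frac{\partial_n^2w}{w}=\frac14\Big(\sum_j\frac{m_j\kappa_j}{\lambda_j}\Big)^2-\sum_j\frac{m_j\kappa_j^2}{2\lambda_j^2}.$$
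Adding these, we obtain
$$\Sigma=\sum_j\frac{m_j(m_j-2)}{4R_j^2\lambda_j^2}+\sum_{i<j}\frac{C_{ij}}{2\lambda_i\lambda_j},\qquad C_{ij}=m_im_j\langle K_i,K_j\rangle-m_js_{ij}-m_is_{ji}.\tag{17}$$

It remains to show that the last sum vanishes. This is a version of Cartan's identity for isoparametric hypersurfaces. Choose an orthonormal eigenframe $(e_\alpha)$, and put $\Gamma_{\alpha\beta}^\gamma=\langle\nabla_{e_\alpha}e_\beta,e_\gamma\rangle$. At the given point we may arrange that $\Gamma_{\alpha\beta}^\gamma=0$ whenever $e_\beta$ and $e_\gamma$ lie in the same eigenspace.

For $e_\alpha\in E_i$ and $e_\beta\in E_j$ with $i\ne j$, the Gauss equation is
$$\kappa_i\kappa_j=e_\alpha\Gamma_{\beta\beta}^\alpha+e_\beta\Gamma_{\alpha\alpha}^\beta-\langle\eta_i,\eta_j\rangle+\sum_\gamma\Big[\Gamma_{\alpha\beta}^\gamma\Gamma_{\beta\alpha}^\gamma-(\Gamma_{\alpha\beta}^\gamma-\Gamma_{\beta\alpha}^\gamma)\Gamma_{\gamma\beta}^\alpha\Big].$$
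Here $\Gamma_{\beta\beta}^\alpha=\langle\eta_j,e_\alpha\rangle$. By (14), the terms of the sum are as follows.

- Those with $e_\gamma\in E_i$ add up to $-\langle\eta_i,e_\beta\rangle^2$.
- Those with $e_\gamma\in E_j$ add up to $-\langle\eta_j,e_\alpha\rangle^2$.
- A term with $e_\gamma\in E_k$, $k\ne i,j$, equals $2h(e_\alpha,e_\beta,e_\gamma)^2/\big((\kappa_k-\kappa_i)(\kappa_k-\kappa_j)\big)$.

Let $S_{ijk}$ be the squared norm of $h$ on $E_i\times E_j\times E_k$. It is symmetric in $i,j,k$. Summing over $\alpha$ and $\beta$ gives
$$C_{ij}=2\sum_{k\ne i,j}\frac{S_{ijk}}{(\kappa_k-\kappa_i)(\kappa_k-\kappa_j)}.$$
Each unordered triple therefore contributes
$$\frac{S_{ijk}}{\lambda_i\lambda_j\lambda_k}\sum_{\mathrm{cyclic}}\frac{1-n\kappa_k}{(\kappa_k-\kappa_i)(\kappa_k-\kappa_j)}$$
to the last sum in (17). The cyclic sum is a second divided difference of an affine function, so it is zero. ∎

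### B.2 Arbitrary codimension

*Proof of Theorem 4.1.* Work locally, and let $T=\{x+\tau\omega:|\omega|=1\}$ be a thin tube around $M$, with unit normal $\omega$. We mark quantities on $T$ by tildes and put $\ell_i=1-\tau\kappa_i$.

The principal curvatures of $T$ are $\tilde\kappa_i=\kappa_i/\ell_i$ on the horizontal lifts of the $E_i$. If $c>1$, there is also the constant $\tilde\kappa_0=-1/\tau$, of multiplicity $c-1$, on the fibers. Thus $T$ is Dupin exactly when $M$ is. In that case $d\omega=-\kappa_i\,dx$ along a leaf, so $\tilde L_i$ is a copy of $L_i$ scaled by $\ell_i$.

Put $b=(c-1)/2$ and $\tilde\psi=\tau^{-b}a|_T$. At distance $r=\tau+n$ from $M$ we have $\tilde\lambda_i=(1-r\kappa_i)/\ell_i$ and $\tilde\lambda_0=r/\tau$. The amplitude of $(T,\tilde\psi)$ is therefore $\tilde a=r^{-b}a$. By (10),
$$\frac{\Delta\tilde a}{\tilde a}=\frac{\Delta a}{a}-\frac{(c-1)(c-3)}{4r^2}.\tag{18}$$
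If $\Delta a=0$, the only possible pole of (18) is at $r=0$. Lemma B.1 then shows that $T$ is Dupin, and hence so is $M$.

Now let $M$ be Dupin and $\psi$ arbitrary. For $i,j\ge1$,
$$\tilde\kappa_j-\tilde\kappa_i=\frac{\kappa_j-\kappa_i}{\ell_i\ell_j},\qquad\tilde\kappa_i-\tilde\kappa_0=\frac1{\tau\ell_i}.$$
It follows that $\tilde u_i/u_i$ is a power of $\ell_i$, and so is constant along the leaf. It also follows that $\tilde u_0$ is a constant multiple of $\psi(x)$, and so is constant along each fiber.

Apply Lemma B.2 to $T$. The fiber term is $-(c-1)(c-3)/4r^2$, which matches the last term of (18). What remains is
$$\frac{\Delta a}{a}(x+r\omega)=\sum_{i=1}^g\frac{1}{(1-r\kappa_i)^2}\,\frac{Y_iu_i}{u_i}.$$
Inserting this into (3) gives (5). The functions $(1-r\kappa_i)^{-2}$ of $r$ are linearly independent, and regular normals are dense. Hence $\Delta a=0$ if and only if every $Y_iu_i$ vanishes. Proposition 3.2 completes the proof. ∎

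## C Closed manifolds

*Proof of Theorem 4.2.* The two conditions are sufficient by Theorem 4.1. Conversely, let $(M,\psi)$ be unbiased.

**Analyticity.** The amplitude is harmonic, hence real analytic. By (10), $\Delta(a\sigma)=ca$, so $\sigma$ is analytic too. The tube $T=\{\sigma=\tau^2/2\}$ is therefore a compact analytic hypersurface, and $\tilde\psi$ is analytic on it.

Fix a regular point $x\in T$ and one of the curvatures $\kappa=\tilde\kappa_i$ with $i\ge1$. Let $m=m_i$, and let $\hat L$ be the complete sphere or affine subspace containing the leaf through $x$.

Consider the set of points of $\hat L$ near which $\hat L$ is contained in $T$. It is nonempty and open. It is also closed, since $T$ is compact and locally the zero set of an analytic function. Thus $\hat L\subset T$, and in particular $\hat L$ is a sphere.

**The multiplicity is constant on $\hat L$.** This is a form of the familiar completeness of curvature leaves, and we include a proof. Put
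$$f(y)=\tfrac\kappa2|y-x|^2-\langle\omega(x),y-x\rangle.$$
On the leaf, and by analyticity on all of $\hat L$,
$$f=0,\qquad\operatorname{grad}f=-\omega,\tag{19}$$
where $\operatorname{grad}$ is the Euclidean gradient. In particular, the operator $Q_y=\kappa I-\tilde A_y$ vanishes on $T_y\hat L$.

Move $x$ along a curve $x_s$ in $T$ with initial velocity $Z$. The functions $f_s$ and the spheres $\hat L_s\subset T$ vary smoothly. For any $y\in\hat L$, choose a smooth curve $y_s\in\hat L_s$ starting at $y$. Differentiating (19) at $s=0$ gives
$$\dot f(y)=0,\qquad\operatorname{grad}\dot f(y)=-Q_y\dot y.$$
The function $\dot f$ is $\frac12\dot\kappa|y|^2$ plus an affine function, so $|\operatorname{grad}\dot f|^2-2\dot\kappa\dot f$ is constant. Hence
$$|\operatorname{grad}\dot f(y)|=|\operatorname{grad}\dot f(x)|=|Q_xZ|.$$
The linear map $Z\mapsto\operatorname{grad}\dot f(y)$ thus has rank $\dim T-m$, and its image lies in the image of $Q_y$. It follows that $\ker Q_y=T_y\hat L$ for every $y\in\hat L$.

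**The multiplicity is two.** By the previous step,
$$u(y)=\tilde\psi(y)\,\big|\det\big(Q_y|_{(T_y\hat L)^\perp}\big)\big|^{-1/2}$$
is positive and analytic on all of $\hat L$. It extends $\tilde u_i$. By Theorem 4.1 and analytic continuation,
$$\Delta_{\hat L}u=\frac{m(m-2)}{4R^2}\,u$$
on the whole sphere, where $R$ is its radius. Integrating over $\hat L$ gives $m=2$. Then $u$ is harmonic on a sphere, hence constant. This proves both conditions.

**Consequences.** The spaces $E_i$ span the tangent space, so the second condition determines the gradient of $\log\psi$ on a dense set. This gives uniqueness.

By continuity, the eigenvalues of every $A_\nu$ come in equal pairs. The Hessian of $\frac12|y-z|^2$ at a critical point $x$ is $I-A_{z-x}$, so all indices are even. By Morse theory, $M$ is homotopy equivalent to a connected CW complex with only even-dimensional cells. It is therefore simply connected, and its homology is free, with one generator for each critical point.

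Finally, $A_\omega$ is positive definite for some regular normal, as one sees near a point of $M$ farthest from the origin. As $z$ moves along that normal ray, the index of the foot point takes each of the values $0,2,\dots,d$. Nondegenerate critical points persist when $z$ is perturbed to a non-focal point. So each of these homology groups is nonzero. ∎

*Proof of Theorem 4.3.* We use the notation of Appendix A.

**Three polynomials.** Consider a quantity on $NM$ that is smooth near the zero section and analytic in $\nu$. Suppose it is a polynomial of degree at most $d$ along every regular normal ray. Its homogeneous Taylor terms in $\nu$ of higher degree then vanish on a dense set, and hence everywhere. So the quantity is a polynomial in $\nu$ with smooth coefficients.

Apply this first to $\sqrt J=\prod_i\lambda_i$, where $\lambda_i=1-r\kappa_i$. We obtain a polynomial $P$ with $P^2=J$. Where it is nonzero, its sign is $(-1)^{k/2}$, with $k$ the index of $I-A_\nu$. The same argument applies to $PG^{-1}$.

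It also applies to
$$V=G^{-2}(P\nabla\psi-\psi\nabla P).$$
The vertical part of $V$ is clearly polynomial. Since $u_i$ is constant along $L_i$, the computation in (16) shows that the $E_i$-component of $V$ is
$$\frac{P\psi}{\lambda_i^2}\,\nabla_i\log\frac\psi P=\psi\sum_{j\ne i}\frac{P}{\lambda_i\lambda_j}\,\nabla_i\log|\kappa_j-\kappa_i|,$$
which is polynomial in $r$. Thus $PG^{-1}$ and $V$ extend smoothly across $\{P=0\}$.

**The heat equation.** On $\{P\neq0\}$ put $U=\phi_t\psi/P$. The rational function (9) vanishes identically, so (11) gives $\partial_tU=\frac12\Delta U$ on this whole set.

Let $f$ be a Schwartz function on $\mathbb R^D$, and put $\bar f=f\circ e$. By (8),
$$\psi P\,\big(2\bar f\,\partial_t\phi_t-\phi_t\,(\Delta f)\circ e\big)=\operatorname{div}W,\tag{20}$$
where
$$\begin{aligned}W&=JG^{-2}(\bar f\,\nabla U-U\nabla\bar f)\\&=\bar f\phi_tV+\psi P\bar f\,\nabla\phi_t-\psi\phi_t\,(PG^{-1})(G^{-1}\nabla\bar f).\end{aligned}$$
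Under the identification $T_xM\oplus N_xM=\mathbb R^D$, the field $G^{-1}\nabla\bar f$ is the Euclidean gradient of $f$. Hence $W$ is smooth on all of $NM$ and has Gaussian decay in $\nu$. By continuity (20) holds everywhere, and its right side integrates to zero.

Let $\mu_t$ be the image under $e$ of the signed measure $\psi P\phi_t\,dx\,d\nu$. We have shown that
$$\frac{d}{dt}\int f\,d\mu_t=\frac12\int\Delta f\,d\mu_t.$$
As $t\to0$, the total variation of $\mu_t$ stays bounded, and $\mu_t\to p_S$ weakly because $P(x,0)=1$. Testing $\mu_s$ against the heat flow of $f$ at time $t-s$ gives a quantity independent of $s$. Therefore $\mu_t=\rho_t\,dz$.

The map $e$ has Jacobian $P^2$. By the area formula, the density of $\mu_t$ at almost every $z$ is $\sum_{e^{-1}(z)}\phi_t\psi/P$, which is the right side of (6). Since $e$ is proper, its regular values form an open set on which this sum is continuous. These regular values are the non-focal points, so (6) holds at all of them.

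**Ball masses.** Formula (6) says that
$$\int e^{-|y-z|^2/2t}\,dp_S(y)=(2\pi t)^{d/2}\sum_xa_xe^{-r_x^2/2t}.$$
By uniqueness of the Laplace transform,
$$p_S(B(z,R))=|B^d|\sum_xa_x\,(R^2-r_x^2)_+^{d/2}.$$
Let $R_0$ be the radius of an embedded tubular neighborhood. For $R<R_0$, only the nearest point of $M$ can contribute to this sum. Letting non-focal points $z$ tend to a point of $M$ gives (7). ∎

## D Dimension at most five

We use the following results on compact connected embedded Dupin hypersurfaces of spheres that have a constant number $g$ of distinct principal curvatures.

- If $g=2$, the hypersurface is Möbius equivalent to a standard product of two spheres (Cecil and Ryan 1978).
- If $g=3$, it is Lie equivalent to an isoparametric hypersurface (Miyaoka 1984).
- An isoparametric hypersurface with $g=3$ has equal multiplicities. If these equal two, its focal submanifolds are Veronese embeddings $\mathbb{CP}^2\subset S^7$ (Cartan 1939).

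*Proof of Theorem 4.4.* By Section 4.3, each listed manifold carries an unbiased density. Conversely, let $(M,\psi)$ be closed and unbiased. By Theorem 4.2, $d=2$ or $d=4$. If $d=2$, every shape operator is scalar, so $M$ is a round sphere, and $\psi=u_1$ is constant.

Let $d=4$, and let $A^\circ_\nu$ be the trace-free part of $A_\nu$. Consider the quadratic form $q(\nu)=|A_\nu^\circ|^2$ on $NM$. At a regular unit normal it equals $(\kappa_1-\kappa_2)^2>0$. By Theorem 4.2, $q/\psi^2$ has zero derivative along both $E_1$ and $E_2$. It is therefore a nonzero parallel quadratic form. Taking its trace gives $\psi\propto|\mathrm{II}^\circ|$.

The kernel $N_0$ of $q$ is a parallel subbundle. Let $k\ge1$ be the rank of its orthogonal complement. The $N_0$-component of $\mathrm{II}(X,Y)$ has the form $\langle X,Y\rangle h_0$, and the Codazzi equation makes $h_0$ parallel. Hence $N_0\cap h_0^\perp$ is a constant subspace of $\mathbb R^D$. If $h_0\ne0$, the point $x+h_0/|h_0|^2$ is also constant.

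So $M$ lies in an affine subspace or a sphere of dimension $4+k$, with normal bundle $N_0^\perp$ there. After a Möbius map, we may assume that $M\subset S^{4+k}$. Every unit normal in this sphere then has two distinct principal curvatures, each of multiplicity two.

If $k=1$, the theorem of Cecil and Ryan gives case 2.

If $k\ge2$, a thin tube around $M$ is a compact connected Dupin hypersurface with three principal curvatures, of multiplicities $2,2,k-1$. By the theorems of Miyaoka and Cartan, $k=3$. Moreover, a Lie transformation takes the points of $M$, viewed as spheres of radius zero, to one of the three families of principal spheres of the isoparametric hypersurface. After composing with a parallel transformation, this family consists of the points of a Veronese $\mathbb{CP}^2$.

The Veronese manifold lies in no hypersphere of $S^7$, so its points span the hyperplane of point spheres. The Lie transformation therefore preserves that hyperplane, which means that it is a Möbius transformation. This gives case 3. ∎
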